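# Cumulative Measures through Rank Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Weydert's cumulative measures value each event by a rank together with a real weight. His main theorem states that these values form a hierarchical valuation algebra, and his proof examines the possible configurations of ranks law by law. We replace each value by a step function into [0, ∞], its profile. Addition and order then become pointwise, and multiplication becomes a shift followed by a rescaling. For every ordered commutative group of ranks, this gives:

• A short proof of the main theorem, in which associativity, distributivity and additive monotony need no comparison of ranks.

• A proof, using the axiom of choice, of the extension theorem which Weydert states without proof. Every cumulative measure on a set algebra extends, finitely additively, to the power set if new ranks are admitted.

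## 1 INTRODUCTION

Probabilities compare events finely but cannot tell null events apart. Rankings can, but they record only orders of magnitude. The cumulative measures of [Weydert 94] do both, by taking as values pairs of a rank and a weight. Their use rests on Theorem 4.1 of that paper, which says that such pairs obey the laws needed for quasi-probabilistic reasoning. The same arithmetic occurs in other fields, and there are two customary ways to justify it.

• *By cases.* One checks each law for the possible relative positions of the ranks. This is Weydert's method. The corresponding semiring laws are stated, with the verification omitted, in [Akian, Gaubert, Guterman 13, Proposition-Definition 2.12] and [Oertel 14, Lemma 2.7].

• *By leading terms.* For real ranks, one reads a pair (a, r) as the class of all expansions rε⁻ᵃ + o(ε⁻ᵃ) [Akian, Gaubert, Guterman 13, Example 2.13].

The first method reopens the definition of the sum for every law, with up to three ranks to compare. The second presents the algebra as a quotient. To use it for arbitrary ranks, one has to set up formal sums with a convolution product and check that the operations and the order pass to leading terms.

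We use an embedding into an algebra of functions instead. The functions are borrowed from Hausdorff measure, which is infinite below the dimension of a set and zero above it. Once each pair is given this shape, the absorption of lower ranks by higher ones is just the rule ∞ + r = ∞.

There are four steps. We first recall the postulates, and then introduce profiles. Next we prove the main theorem and, separately, the extension theorem. We end with the meaning of profiles for plain belief. Only definitions are taken from [Weydert 94].

## 2 QUASI-MEASURES

We keep Weydert's numbering of the postulates, but write < for the valuation order and ≪ for negligibility.

**Definition 2.1** A structure (V, #, ∘, n, e, <) is a *valuation algebra* iff the following hold for all x, y, w ∈ V.

**I.2** (V, #) is a commutative semi-group with identity n.

**I.3** (V, ∘) is a commutative semi-group with identity e, and n ∘ x = n.

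**I.4** w ∘ (x # y) = (w ∘ x) # (w ∘ y).

**I.5** < is a linear order.

**I.6** x ≤ y implies x # w ≤ y # w.

**I.7** x < y and w ≠ n imply x ∘ w < y ∘ w.

**I.8** x ≤ y implies x # z = y for some z.

**I.9** x ≤ y implies y ∘ z = x for some z.

A *quasi-measure* is a map R from a boolean algebra to V with R(0) = n, R(1) = e and R(A ∪ B) = R(A) # R(B) for disjoint A, B. These are postulates I.0 and I.1.

**Definition 2.2** Write x ≪ y iff y # x = y. A valuation algebra is *hierarchical* iff x ≪ y implies, for every w, that x ≪ w or w ≪ y. It satisfies **SH** iff

{n} ⊊ {x | x ≪ e} ⊊ [n, e].

## 3 RANKS AND PROFILES

Let (G, +, 0, <) be a linearly ordered commutative group. Its *ranking algebra* V(G) is {a ∈ G | a ≤ 0} ∪ {−∞}, with the operations max and +. Weydert uses the positive half with the order reversed, which differs only by a sign. So every ranking algebra has this form. It is *non-trivial* iff G ≠ {0}.

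Let L be the product group G × ]0, ∞[, with

(a, r) ∘ (c, s) = (a + c, rs) and e = (0, 1).

Order L lexicographically. Since adding c and multiplying by s are strictly increasing maps, L is an ordered commutative group. We write x/y for its quotients. Adjoin a least, absorptive element n = (−∞, 0). The components of a pair x are its *rank* rk x and its *weight*. The sum x # y is defined as follows: its rank is the larger of the two ranks, and its weight is the total weight of the summands having that rank.

**Definition 3.1** The *cumulative algebra* over V(G) is the substructure

H(G) = {x ∈ L ∪ {n} | rk x ≤ 0}.

This is Definition 4.1 of [Weydert 94], where the misprint "a < a′" in the order clause is to be read as "r < r′".

**Definition 3.2** The *profile* of x = (a, r) ∈ L ∪ {n} is the function G → [0, ∞] given by

$$
x(b)=\begin{cases}\infty & \text{if } b<a,\\ r & \text{if } b=a,\\ 0 & \text{if } b>a.\end{cases}
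$$

In particular, the profile of n is the zero function.

**Theorem 3.1** For x, y ∈ L ∪ {n} and (c, s) ∈ L:

**P1** (x # y)(b) = x(b) + y(b) for all b.

**P2** x ≤ y iff x(b) ≤ y(b) for all b. Hence a value is determined by its profile.

**P3** ((c, s) ∘ x)(b) = s · x(b − c) for all b.

**Proof:**

1. Both sides are ∞ below the larger rank and 0 above it. At that rank, the equation is the definition of #.

2. If x < y = (c, s), then y(b) = ∞ for b < c, x(b) = 0 for b > c, and x(c) < s = y(c). So the profile of x lies below that of y and differs from it. As the order is linear, the equivalence follows.

3. The position of b relative to c + rk x is that of b − c relative to rk x. ∎

Profiles themselves are an old idea. They go back to [Hausdorff 19], and in probability to the dimensionally ordered families of measures of [Rényi 56]. They are axiomatized in [Losonczi 17], whose Proposition 2.32 is essentially P2. Measures with values in pairs are related to level-wise real measures in [Oertel 14]. What we add is the use of profiles on the values themselves, as a means of proving the two theorems below.

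## 4 CUMULATIVE MEASURES

We can now prove the main theorem.

**Theorem 4.1** Every cumulative algebra H(G) is a hierarchical valuation algebra. It satisfies **SH** if V(G) is non-trivial.

**Proof:**

1. *Postulates.* By P1 and P2, (H(G), #, ≤) embeds into [0, ∞]^G with pointwise sum and order, and n goes to 0. This gives **I.2** and **I.6**.

   By P3, multiplication by w ≠ n shifts and rescales profiles, while multiplication by n sends them to 0. These maps preserve pointwise sums, which is **I.4**.

   **I.3**, **I.5** and **I.7** hold because H(G) is a submonoid of the ordered group L with a least absorptive element adjoined.

   For **I.8** and **I.9**, the witnesses for x = y are n and e. For x < y = (c, s), they are (c, s − x(c)) and x/y, where n/y = n. The first has positive weight and the second has rank at most 0, so both lie in H(G).

2. *Hierarchy.* By P1 and P2, x ≪ y means that the profile of x vanishes wherever that of y is finite. Thus

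   x ≪ y iff x = n or rk x < rk y.

   For any w, the first alternative gives x ≪ w, and the second gives rk x < rk w or rk w < rk y.

3. **SH**. The set {x | x ≪ e} consists of the values of negative rank. It lies in [n, e], contains n and omits e. If G ≠ {0}, it also contains (a, 1) for some a < 0 in G. ∎

For comparison, the original proof distinguishes three configurations of ranks for associativity, and two, plus a zero case, for distributivity. For additive monotony, it treats one configuration and leaves the others to the reader. Here all three laws are inherited from [0, ∞].

**Definition 4.1** A *cumulative measure* is a quasi-measure with values in some H(G).

As in [Weydert 94], this requires finite additivity and no infinitary condition. The next result is Theorem 4.2 of that paper, where it appears without proof. Profiles help here because their values lie in a compact space, so that we can take limits.

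**Theorem 4.2** Let 𝓑 be a set algebra on S and R : 𝓑 → H(G) a cumulative measure. Then there are an ordered commutative group G\*, containing G as an ordered subgroup, and a cumulative measure R\* : 2^S → H(G\*) extending R. In particular, V(G) is a substructure of V(G\*).

**Proof:**

1. *Finite approximations.* Let I be the set of finite subalgebras of 𝓑. For each i ∈ I, choose a point in every atom of i. For A ⊆ S, let Aᵢ be the union of the atoms whose chosen point lies in A, and put Rᵢ(A) = R(Aᵢ). The map A ↦ Aᵢ preserves disjoint unions and fixes the members of i. So Rᵢ is a cumulative measure on 2^S which agrees with R on i.

   The sets {i | A ∈ i}, for A ∈ 𝓑, have the finite intersection property. Fix an ultrafilter on I containing them. "Almost all" and "lim" refer to this ultrafilter. Then Rᵢ(A) = R(A) for almost all i whenever A ∈ 𝓑. Every I-indexed family in [0, ∞] has a limit, and limits preserve + and ≤.

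2. *New ranks.* Let K be the ultrapower of L. This is the linearly ordered group of families u = (uᵢ) in L, multiplied coordinatewise, where = and < mean = and < for almost all i. Put

   st(u) = lim uᵢ(0) and N = {u ∈ K | 0 < st(u) < ∞}.

   A family belongs to N iff uᵢ = (0, rᵢ) for almost all i, with 0 < lim rᵢ < ∞. So N is a subgroup. It is convex because st is monotone, by P2. Hence G\* = K/N is a linearly ordered commutative group, in which distinct classes [u], [v] compare as u, v do. We write it additively. Since st is monotone and st(e) = 1,

   (∗) st(u) is 0, finite and positive, or ∞ according as [u] < 0, [u] = 0 or [u] > 0.

   The constant family (b, 1) lies in N only for b = 0. So b ↦ [(b, 1)] embeds G as an ordered subgroup of G\*, and we identify G with its image. For each β ∈ G\*, choose a representing family $u^\beta=((b_i^\beta,s_i^\beta))_{i\in I}$, taking the constant family (β, 1) when β ∈ G.

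3. *Limit profiles.* For A ⊆ S and β ∈ G\*, set

   $$f_A(\beta)=\lim_i \frac{R_i(A)(b_i^\beta)}{s_i^\beta}.$$

   We claim that $f_A$ is the profile of an element of H(G\*). If Rᵢ(A) = n for almost all i, it is the profile of n. Otherwise the values Rᵢ(A) lie in L for almost all i and define some v ∈ K. By P3, $f_A(\beta)=\mathrm{st}(v/u^\beta)$. By (∗), this is a profile of rank [v]. Moreover, Rᵢ(A) ≤ Rᵢ(A) # Rᵢ(S∖A) = e, so v ≤ e and [v] ≤ 0. This proves the claim.

   Let R\*(A) be the element with profile $f_A$. For disjoint A and B, P1 gives $f_{A\cup B}=f_A+f_B$. By P1 and P2 for G\*, it follows that R\*(A ∪ B) = R\*(A) # R\*(B).

4. *Extension.* Let A ∈ 𝓑. If R(A) = n, then R\*(A) = n. If R(A) = (a, r) ≠ n, then v is the constant family (a, r). Since (0, r) ∈ N, we have [v] = a, and the choice of $u^a$ gives $f_A(a)=r$. So R\*(A) = R(A). In particular, R\*(∅) = n and R\*(S) = e. ∎

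Weydert remarks that new ranks cannot always be avoided. Here is an example. Take G = ℚ and S = ℚ ∩ ]−2, 0]. Let 𝓑 consist of the finite unions of sets S ∩ ]p, q] with p, q rational, and put R(A) = (max A, 1) for nonempty A. Disjoint nonempty members of 𝓑 have different maxima, so R is a cumulative measure. By monotony, any extension gives {q ∈ S | q < −√2} a rank which is at least every q ∈ S below −√2 and at most every q ∈ S above it. No rational has this property.

The ingredients of steps 1 and 2 are familiar from non-archimedean probability. The passage from finite subalgebras to non-archimedean values, and from there to standard parts of ratios, is used for conditional probabilities in [Krauss 68]. Orders of magnitude serve as ranks, with a unit chosen for each, in [Brickhill, Horsten 18]. In the present setting, the prescribed ranks, their group law and the prescribed weights must also be preserved. This is why we take the ultrapower of L and keep the units (b, 1) for the old ranks.

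## 5 BELIEF STRUCTURES

Profiles also give a direct reading of Weydert's model of belief. Let R be a cumulative measure. By P1, each b ∈ G yields a finitely additive measure μ_b(A) = R(A)(b) with values in [0, ∞], and μ₀ is a probability.

**Plain belief:** A is plainly believed iff R(A) = e, which is to say μ₀(A) = 1. Plain beliefs are therefore closed under conjunction, as events of probability 1 always are.

**Conditioning:** If R(B) = (b, s) ≠ n, the conditional value is R(A | B) = R(A ∩ B)/R(B). By P3,

R(A | B)(0) = μ_b(A ∩ B) / μ_b(B).

So the top-level probabilities given B come from ordinary conditioning at the rank of B, even when B was plainly disbelieved.
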